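# Randomized Primal-Dual Algorithms for Semidefinite Programming Need Nearly √n Inexact, Regularly Scaled Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove a lower bound for randomized semidefinite programming algorithms which reach the linear constraints only by solving scaled linear systems for search directions. Right-hand sides, step sizes and all other computations are unrestricted. The systems are solved to relative accuracy $n^{-p}$, where $p$ is an arbitrary constant. The scalings are assumed *regular*: their condition number is at most $n^p$, and a fixed fraction of their eigenvalues around the median lie within a constant ratio. On a random family of $n\times n$ problems with an exactly central starting point, every such algorithm needs $\Omega(\sqrt n/\ln^2 n)$ systems to halve the duality gap, except with probability $e^{-\Omega(\sqrt n)}$. In the same model, $O(\sqrt n)$ systems suffice when $p\ge3$.

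**Key words:** Semidefinite Programming, Interior-Point Methods, Search Directions, Randomized Algorithms, Lower Bounds

**AMS Subject Classification:** 90C22, 90C51, 90C60, 68Q17, 60B20

## 1 Introduction

The search direction of a primal-dual interior-point algorithm is determined by two choices:

- a scaling of the primal and dual spaces,
- a right-hand side, which is then split into two orthogonal components.

Kojima and Tunçel [8] describe the search directions for semidefinite programming (SDP) in this way, allowing many scalings besides that of Nesterov and Todd [15]. With two right-hand sides per iteration, they improve both objective values in every iteration and still halve the duality gap in $O(\sqrt n)$ iterations. (Here $n$ is the order of the matrices.)

Several lower bounds are known for linear programming (LP). Todd and Ye [17] showed that a class of long-step primal-dual algorithms can need $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor. Using redundant Klee–Minty cubes (see Deza, Nematollahi and Terlaky [6]), Mut and Terlaky [14] obtained $n^{1/2-\epsilon}$ for a predictor-corrector algorithm. Allamigeon, Gaubert and Vandame [1] proved exponential bounds, at extremely high accuracy, for following the central path of any self-concordant barrier. These results concern prescribed directions, or iterates kept near a path. They do not cover an algorithm that explores the constraints with right-hand sides of its own choice, random ones in particular.

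This leads to the question: "Can a randomized choice of scalings and right-hand sides halve the duality gap of an SDP problem with substantially fewer than $\sqrt n$ linear systems?" There are reasons to take the possibility seriously. Changes of scaling beat the square-root bound on unit-capacity flows (Mądry [11]), and random right-hand sides are used to find good scalings (Lee and Sidford [9]). Jiang, Kyng and Zöcklein [7] solve LP problems in logarithmically many randomized long steps, each of which forms a whole projection matrix.

We show that the answer is negative, up to a factor $\ln^2n$, under two assumptions. First, the systems are solved to an arbitrary inverse polynomial accuracy rather than exactly. Second, the scalings are regular in the sense of Definition 2.2. The standard scalings at points of a wide neighborhood of the central path are regular while the gap is being halved, and remain so under large modifications. We assume nothing about the iterates, the right-hand sides, or the memory and computing time of the algorithm.

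Our instances contain a chain of random rank-two matrices, hidden in a random subspace. A good solution must be correlated with the last link of the chain, and the links can only be found in order. Lower bounds for matrix-vector products from random matrices are due to Simchowitz, El Alaoui and Recht [16]; see also [3, 5]. We borrow their use of rotational invariance and likelihood ratios. We also rely on the idea that a weak rank-one perturbation of a random matrix is undetectable [2, 12]. Two further points are needed here. The information that leaks about a distant link must not be amplified from one query to the next (Lemmas 3.1 and 3.2). And a scaled linear system must be worth only a few matrix-vector products, even though it is ill-conditioned (Lemmas 3.3 and 3.4).

Section 2 contains the model, the upper bound and the instances. Section 3 proves the lower bound.

## 2 Notation, Definitions and Basic Results

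Let $\Sigma^n$ be the space of real symmetric $n\times n$ matrices with the trace inner product, and let $N:=n(n+1)/2$. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the operator norm, and $\mathcal P_{\mathcal M}$ for the orthogonal projection onto a subspace $\mathcal M$. For a subspace $\mathcal L\subseteq\Sigma^n$, consider

$$
\begin{array}{lll}
(P) & \min\ \operatorname{tr}X, & X\in I+\mathcal L,\quad X\succeq0,\\
(D) & \max\ n-\operatorname{tr}S, & S\in I+\mathcal L^\perp,\quad S\succeq0 .
\end{array}
$$

This is the standard pair with $\mathcal L=\ker\mathcal A$, $b=\mathcal A(I)$ and $C=I$. The point $(I,I)$ is on the central path and has gap $n$. Every feasible pair satisfies $\langle X,S\rangle=\operatorname{tr}X+\operatorname{tr}S-n$. We put $\mu:=\langle X,S\rangle/n$.

A *scaling* is any self-adjoint positive definite operator $T$ on $\Sigma^n$. It need not preserve the cone. As in [8], the scaled search direction for $T$ and $U\in\Sigma^n$ solves

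$$\bar d_x\in T^{-1}(\mathcal L),\qquad \bar d_s\in T(\mathcal L^\perp),\qquad \bar d_x+\bar d_s=U. \tag{1}$$

**Definition 2.1** *A query is a pair $(T,U)$. A solver of accuracy $\eta$ is any rule that answers each query with a pair satisfying the two inclusions in (1) exactly, and $\|\bar d_x+\bar d_s-U\|\le\eta\|U\|$. An algorithm learns about $\mathcal L$ only through queries. Its queries and its output are arbitrary measurable functions of a random seed and the earlier answers.*

**Definition 2.2** *Let $\kappa\ge4$ and $p\ge1$. A scaling is $(\kappa,p)$-regular if*

*(a) its condition number is at most $n^p$,*

*(b) for some $\sigma>0$, at most $(\frac12-\frac1\kappa)N$ of its eigenvalues exceed $\sigma\sqrt\kappa$, and at most $(\frac12-\frac1\kappa)N$ are below $\sigma/\sqrt\kappa$.*

Condition (b) only excludes a jump in the middle of the spectrum. For positive definite $X,S$, let $D\succ0$ be defined by $DSD=X$. The Nesterov–Todd, primal, dual and HKM scalings all have the following form: $T^2$ or $T^{-2}$ equals $Z\mapsto\frac12(AZB+BZA)$, with $A,B\in\{X^{\pm1},S^{\pm1},D^{\pm1}\}$. We call scalings of this form *standard*.

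**Lemma 2.1** *Fix $\beta\in(0,1)$. Let $(X,S)$ be feasible, with $\frac12\le\mu\le2$ and $\lambda_{\min}(XS)\ge(1-\beta)\mu$. For large $n$, every standard scaling at $(X,S)$ is $(\kappa,3)$-regular, where $\kappa=(192/(1-\beta))^2$.*

**Proof.** Put $a:=1/(1-\beta)$. We have $\operatorname{tr}X+\operatorname{tr}S\le3n$, $X^{-1}\preceq2aS$ and $S^{-1}\preceq2aX$. The matrix arithmetic-geometric mean inequality gives $2D\preceq X+S^{-1}$ and $2D^{-1}\preceq X^{-1}+S$. So $A^{\pm1}$ and $B^{\pm1}$ have trace at most $6an$, and the condition number of $T$ is at most $(6an)^2$.

Each of $A,B$ has at most $n/16$ eigenvalues outside $[\kappa^{-1/2},\kappa^{1/2}]$. Hence the compressions of both to some subspace of dimension at least $7n/8$ have spectra in this interval. The matrices $Z$ supported there form a space of dimension at least $3N/4$, on which $\operatorname{tr}(ZAZB)/\|Z\|^2\in[1/\kappa,\kappa]$. The Courant–Fischer theorem gives (b) with $\sigma=1$. □

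By the same argument, (b) survives, with a larger constant $\kappa$, if $T^2$ is changed by a constant factor in the semidefinite order, or by an operator of rank at most $N/8$.

The next lemma is the usual short-step analysis (compare Lemma 2.4 of [8]) with an error term.

**Lemma 2.2** *With any solver of accuracy $0.1$, a feasible pair with gap at most $n/2$ can be found by $O(\sqrt n)$ queries whose scalings are as in Lemma 2.1, with $\beta=\frac12$.*

**Proof.** Let $T$ be the Nesterov–Todd scaling and $V:=T(S)$. We maintain $\|V^2-\nu I\|\le\nu/4$, starting from $\nu=1$. Query $U:=\nu V^{-1}-V$. Then $\|U\|\le0.29\sqrt\nu$, and $\bar d_x+\bar d_s=U+\Delta$ with $\|\Delta\|\le0.029\sqrt\nu$. For $\alpha\in[0,1]$, the symmetric part of $(V+\alpha\bar d_x)(V+\alpha\bar d_s)-\nu I$ has norm at most

$$(1-\alpha)\frac\nu4+\alpha\|V\|_2\|\Delta\|+\frac{\alpha^2}2\|U+\Delta\|^2\le(1-\alpha)\frac\nu4+\alpha\frac\nu{10}.$$

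By Lemma 3.3 of [13], this also bounds the Euclidean distance from the eigenvalues of the product to $(\nu,\dots,\nu)$, as long as the factors are positive definite. By continuity they remain so up to $\alpha=1$. After the full step we may multiply $\nu$ by $1-0.1/\sqrt n$. □

We now construct the instances. Let $\lambda$ and $c_0$ be small absolute constants, to be fixed in Lemma 3.1, and put

$$h:=\lfloor c_0\sqrt n/\ln n\rfloor,\qquad\theta:=\lambda/\sqrt n,\qquad\delta:=n^{-4}.$$

From now on, $n$ exceeds a suitable absolute constant.

**The Random Instance**

1. Choose orthonormal $v_1,\dots,v_{2h}\in\mathbb R^n$ uniformly. Choose $F_1,\dots,F_{2h}$ independently, with $F_i$ uniform on the cap of the unit sphere of $\Sigma^n$ with center $v_iv_i^T$ and angular radius $\delta$. We call $(v_i,F_i)$ *site* $i$.
2. Let $G_0=I/\sqrt n,G_1,\dots,G_{2h}$ be the Gram–Schmidt orthonormalization of $I,F_1,\dots,F_{2h}$, and let $\mathcal D$ be their span. Put $G_0^+:=G_0$ and $G_k^\pm:=(G_{2k-1}\pm G_{2k})/\sqrt2$ for $1\le k\le h$.
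3. Define a reflection $R$ of $\Sigma^n$. On $\mathcal D$, it exchanges $G_{k-1}^+$ with $G_k^-$ for $1\le k\le h$, and fixes $G_h^+$. On $\mathcal D^\perp$, it is the reflection in a uniformly random subspace of dimension $\lfloor\frac12\dim\mathcal D^\perp\rfloor$.
4. Let $\mathcal L:=\{Z:R(Z)=Z\}$.

The instance has $\lfloor N/2\rfloor$ equality constraints. Let $\mathcal D_i$ be the span of $I$ and all $F_l$ with $l\ne i$. Let $\hat F_i$ be the normalized component of $F_i$ orthogonal to $\mathcal D_i$, and let $\bar F_i$ be the traceless part of $F_i$.

**Lemma 2.3** *For $1\le i\le 2h$, the following relations hold.*

*(a) $\|G_i-v_iv_i^T\|_2=O(1/n)$.*

*(b) $\hat F_i=G_i+\sum_{l\ge i}O(1/n)\,G_l$.*

*(c) $G_i$, $\bar F_i$ and $\hat F_i$ are within $O(\sqrt h/n)$ of each other. Also $\|\mathcal P_{\mathcal D_i}F_i\|^2\le\|F_i-\hat F_i\|^2\le2/n$.*

**Proof.** The matrix $\bar F_i$ is within $\delta$ of $v_iv_i^T-I/n$. So the Gram matrix of the $\bar F_i$ differs from the identity by at most $2/n$ in each entry. Write $\bar F_i=\sum_{1\le l\le i}\Gamma_{il}G_l$. Since $h=o(n)$, induction on the Cholesky recursion bounds the entries of $\Gamma-I$ by $3/n$. By the Neumann series, those of $\Gamma^{-1}-I$ are $O(1/n)$. Now $G_i=\sum_{l\le i}(\Gamma^{-1})_{il}\bar F_l$, and $\hat F_i$ is the normalization of $\sum_{l\ge i}(\Gamma^{-1})_{li}G_l$. This gives (b) and (c). Since the $v_l$ are orthonormal, it also gives (a). □

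**Lemma 2.4** *Let $X,S\succeq0$ be within distance $1$ of $I+\mathcal L$ and $I+\mathcal L^\perp$ respectively, and let $\operatorname{tr}X+\operatorname{tr}S\le3n/2$. Then $\langle X+S,G_h^+\rangle\ge\sqrt n/4$. In particular, this holds for every feasible pair with gap at most $n/2$.*

**Proof.** We have $\|R(X+S-2I)-(X-S)\|\le4$. Taking inner products with the $G_k^-$, we obtain

$$|\langle X-S,G_1^-\rangle|\ge\frac{\sqrt n}2-4,\qquad\langle X-S,G_{k+1}^-\rangle\ge\langle X+S,G_k^+\rangle-4\quad(1\le k<h).$$

By Lemma 2.3 (a), $G_k^+\pm G_k^-\succeq-O(1/n)I$. Therefore $\langle X+S,G_k^+\rangle\ge|\langle X-S,G_k^-\rangle|-O(1)$. Chaining these inequalities gives $\langle X+S,G_h^+\rangle\ge\sqrt n/2-O(h)$. □

We say that an event holds *with high probability* if it fails with probability at most $e^{-\Omega(\sqrt n)}$. We use the following standard facts (see [18], and [4] for the last).

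- **(F1)** Let $w$ be uniform on the unit sphere of $\mathbb R^d$. Then $\mathbb Ee^{\langle w,a\rangle}\le e^{|a|^2/2d}$. A $2$-Lipschitz function of $w$ deviates from its mean by more than $x$ with probability at most $2e^{-\Omega(dx^2)}$.
- **(F2)** There are $5^d$ unit vectors in $\mathbb R^d$ among which every linear form attains at least half its norm. There are $9^d$ among which every quadratic form attains, in absolute value, at least half its operator norm.
- **(F3)** Let $g$ be standard Gaussian in $\mathbb R^d$. Then $\Pr[\,|\,|g|^2/d-1|\ge x]\le2e^{-dx^2/8}$ for $0<x<1$. If $\|B\|_2\le\frac14$, then $\mathbb E\exp(g^TBg-\operatorname{tr}B)\le\exp(2\|B\|^2)$.
- **(F4)** For $d_1\ge d_2$, all singular values of a standard Gaussian $d_1\times d_2$ matrix are within $\sqrt{d_2}+x$ of $\sqrt{d_1}$, except with probability $2e^{-x^2/2}$.

## 3 Lower Bounds for Randomized Algorithms

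We first study a simpler kind of access to the instance. A *product procedure* chooses matrices $Z_1,Z_2,\dots$ and receives the products $R(Z_t)$. In choosing $Z_t$, it may use a random seed, the earlier products, and the sites $1,\dots,4t-2$, which it gets for free. We require that $Z_t$ have a density on $\Sigma^n$, given the instance and the past. Throughout, $2t<h$.

Let $\mathcal K_t$ be the span of all $Z_s$ and $R(Z_s)$ with $s\le t$, and let $\mathcal O_t:=(\mathcal D+\mathcal K_t)^\perp$. Both spaces are invariant under $R$. Apply the Gram–Schmidt process to $Z_1,R(Z_1),Z_2,\dots$, using the inner product of the components in $\mathcal D^\perp$. Almost surely this gives matrices $A_1,B_1,A_2,B_2,\dots$ whose components in $\mathcal D^\perp$ are orthonormal, and

$$R(A_t)=\rho_tA_t+\sqrt{1-\rho_t^2}\,B_t \tag{2}$$

for some $\rho_t\in(-1,1)$.

Condition on the sites, the seed and the first $t$ products. By induction and rotational invariance, $R$ restricted to $\mathcal O_t$ is then a uniformly random reflection, and the dimensions of its two eigenspaces differ by at most one. Consequently:

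- $\rho_t$ is independent of the sites, the seed and the past;
- given all of these and $\rho_t$, the matrix $\mathcal P_{\mathcal D^\perp}B_t$ is uniform on the unit sphere of $\mathcal O_{t-1}\cap Z_t^\perp$;
- by (F1), with high probability $|\rho_t|\le\frac12$ for all $t$.

Now fix a site $i>4t-2$. Let $\tilde A_1,\tilde B_1,\dots$ be the ordinary orthonormalization of the components of $A_1,B_1,\dots$ orthogonal to $\mathcal D_i$. Let $z_1,z_2,\dots$ be the inner products of $A_1,B_1,\dots$ with $\hat F_i$, and put $\sigma_j:=z_1^2+\dots+z_j^2$. The first $j$ components have Gram matrix $I+zz^T$. So the projection of $\hat F_i$ onto their span has squared norm $\sigma_j/(1+\sigma_j)$, and the $j$th orthonormal matrix contributes

$$\frac{z_j^2}{(1+\sigma_{j-1})(1+\sigma_j)}. \tag{3}$$

An *observer of site $i$* knows the seed, the numbers $\rho_s$ and all the other sites. It also sees the *record*, which consists of the coordinates of $F_i$ in an orthonormal basis of $\mathcal D_i$, followed, for each $s\le t$, by the number $x_s:=\langle\tilde A_s,F_i\rangle$ and the matrix $\tilde B_s$.

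The observer can reconstruct the products. Suppose it has the first $s-1$. Then it knows $Z_s$ and $\tilde A_s$. After reading $x_s$, it knows the inner product of $F_i$ with every element of $\mathcal H:=\mathcal D_i+\mathcal K_{s-1}+\mathbb RZ_s$. Since $\|F_i\|=1$, it can compute in $\mathcal H+\mathbb RF_i$, treating $F_i$ as a symbol. In this way it finds $A_s$ and, by (2), an expression for $\mathcal P_{\mathcal D}B_s$. The component of $B_s$ orthogonal to $\mathcal H$ is a known multiple of $\mathcal P_{\mathcal H^\perp}F_i$, plus a uniform unit matrix orthogonal to $\mathcal H+\mathbb RF_i$. Therefore:

- $y_s:=\langle\tilde B_s,F_i\rangle$ is known to the observer before $\tilde B_s$ is drawn;
- given $F_i$ and the past, $\tilde B_s$ is uniform among the unit matrices in $\mathcal H^\perp$ whose inner product with $F_i$ is $y_s$;
- $\tilde B_s$ determines $B_s$, and hence $R(Z_s)$.

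The following lemma is the main step. It says that a small correlation with a site can be turned only into a much smaller one.

**Lemma 3.1** *For suitable $\lambda$ and $c_0$, the following holds. Let $i>4t-2$, and let the observer of site $i$ choose subspaces $\mathcal M$ and $\mathcal Y$ after $t$ products. Suppose that $\dim\mathcal M\le2h$, that $\mathcal M$ is orthogonal to $\mathcal D_i,\tilde B_1,\dots,\tilde B_t$, and that $\dim\mathcal Y\le N/2$. With high probability,*

$$\|\mathcal P_{\mathcal D_i+\mathcal K_t}\hat F_i\|\le2\theta\quad\text{implies}\quad\|\mathcal P_{\mathcal M}\hat F_i\|\le\frac\theta{20}\ \text{ and }\ \|\mathcal P_{\mathcal Y}\hat F_i\|\le\frac34 .$$

**Proof.** Condition on the seed, the $\rho_s$ and the other sites. Then $v:=v_i$ is a uniform unit vector in a fixed space $\mathcal V$ of dimension $n':=n-2h+1$.

Let $\zeta$ list the coordinates of $F_i$ along the basis of $\mathcal D_i$ and along $\tilde A_1,\tilde B_1,\dots,\tilde B_t$. It has at most $3h$ entries. Call a record *small* if the coordinates in $\mathcal D_i$ have squared sum at most $2/n$, and the others at most $4\theta^2$. By Lemma 2.3 (c), if the implication fails, then the record is small and one of the following holds:

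$$\text{(i)}\ \ \|\mathcal P_{\mathcal M}(vv^T)\|\ge\theta/25,\qquad\text{(ii)}\ \ \|\mathcal P_{\mathcal Y}(vv^T)\|\ge0.74 .$$

We may replace $y_s$ by $0$ whenever the record up to and including $y_s$ would not be small. We also extend the observer's rules to all records in any way that keeps the stated orthogonality and dimension conditions. Then, always,

$$|y|\le2\theta,\qquad\Theta:=N|y|^2\le4\lambda^2n .$$

Put $Y:=\sum_sy_s\tilde B_s$.

*Step 1: change of measure.* Define a reference distribution on records, independent of $v$. In it, the coordinates in $\mathcal D_i$ and the $x_s$ are uniform on $[-1,1]$, and each $\tilde B_s$ is a uniform unit matrix orthogonal to its predecessors. We write $\mathbb E_0$ for its expectation.

Suppose first that $F_i$ were uniform on the whole unit sphere. By rotational invariance, each $\tilde B_s$ would be distributed as in the reference. Given the record, $F_i$ would be uniform among the unit matrices with coordinates $\zeta$. So the record would have density $2^{2h+t}u(\zeta)/\prod_su_s$ with respect to the reference. Here $u$ is the joint density of that many coordinates of a uniform unit matrix, and $u_s$ is the conditional density of $y_s$ given the coordinates before it.

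For $F_i$ uniform on the cap around $vv^T$, we must multiply by the conditional expectation of the cap's density. The record therefore has density

$$2^{2h+t}f_v(\zeta)\Big/\prod_su_s ,$$

where $f_v$ is the density of the coordinates of a uniform point of the cap, in the orthonormal system of the record regarded as fixed.

Consider a small record, so that $|\zeta|^2\le3/n$. We have $u_s\ge(1-y_s^2/r_s^2)^{N/2}$, where $1-r_s^2$ is the squared sum of the preceding coordinates. Hence $\prod_su_s^{-1}\le e^{\Theta/2+1}$.

Let $f'_v$ be defined like $f_v$, for the cap of radius $\delta(1+1/N)$. That cap is at most $e$ times larger. Let $|\zeta'-\zeta|\le\delta/(2N)$. The natural similarity from the unit matrices with coordinates $\zeta$ to those with coordinates $\zeta'$ moves each point by an angle of at most $\delta/N$. Also $u(\zeta)\le2u(\zeta')$. So $f_v(\zeta)\le2ef'_v(\zeta')$, and integration over $\zeta'$ gives $f_v(\zeta)\le n^{O(h)}$.

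Finally, $f_v(\zeta)=0$ outside the event $\mathcal C:=\{|v^TYv-|y|^2|\le\delta\}$. The probability of failure is thus at most

$$n^{O(h)}\ \mathbb E_0\mathbb E_v\left[e^{\Theta/2}\,1_{\mathcal C}\,1_{\text{(i) or (ii)}}\right], \tag{4}$$

where the constant in $O(h)$ depends on neither $\lambda$ nor $c_0$.

*Step 2: two unlikely events.* If $B'$ is the compression of $B$ to $\mathcal V$, then $\mathbb E_v(v^TBv)^2=(2\|B'\|^2+(\operatorname{tr}B')^2)/(n'(n'+2))$. Summing over an orthonormal basis of $\mathcal Y$ gives $\mathbb E_v\|\mathcal P_{\mathcal Y}(vv^T)\|^2\le\frac12+o(1)$. By (F1), event (ii) has probability at most $e^{-c_1n}$, for an absolute constant $c_1\in(0,1)$.

Each $y_s$ is fixed before $\tilde B_s$ is drawn. So (F1), applied successively, gives

$$\mathbb E_0\exp\left(\langle Y,B\rangle-\frac{|y|^2\|B\|^2}{2(N-3h)}\right)\le1\quad\text{for every fixed }B\in\Sigma^n. \tag{5}$$

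For a fixed unit vector $w$, it follows that $|w^TYw|>10\theta/\sqrt n$ has reference probability at most $2e^{-5n}$. By (F2), the event $\mathcal F:=\{\|Y\|_2\le20\theta/\sqrt n\}$ fails with reference probability at most $e^{-2n}$.

We fix $\lambda:=\min\{10^{-5},\sqrt{c_1}/2\}$. Then $e^{\Theta/2}\le e^{c_1n/2}$. So event (ii) and the failure of $\mathcal F$ contribute at most $2e^{-c_1n/2}$ to the expectation in (4).

*Step 3: event (i).* Write $v=g/|g|$ with $g$ standard Gaussian in $\mathcal V$. Put $\tau:=|g|^2/n'$, let $Q$ be the compression of $(N/n')Y$ to $\mathcal V$, and define

$$\omega(g):=\exp\left(g^TQg-\Theta\tau+\Theta/2\right).$$

The event $\mathcal T:=\{|\tau-1|\le\frac12\}$ is independent of $v$ and has probability at least $\frac12$. On $\mathcal C\cap\mathcal T$ we have $g^TQg-\Theta\tau=\tau N(v^TYv-|y|^2)\ge-1$, so $e^{\Theta/2}\le e\,\omega(g)$. On $\mathcal T$, event (i) implies

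$$\|\mathcal P_{\mathcal M}(gg^T)\|\ge\lambda\sqrt n/60. \tag{6}$$

It remains to bound $\mathbb E_0\big[1_{\mathcal F}\,\mathbb E_g[\omega1_{(6)}]\big]$.

Fix a record in $\mathcal F$. Then $\|Q\|_2\le20\lambda$ and $\|Q\|\le2\lambda\sqrt n$. Weighting by $\omega$ and normalizing makes $g$ a centered Gaussian in $\mathcal V$ with covariance

$$\Lambda=(aI_{\mathcal V}-2Q)^{-1}=a^{-1}I_{\mathcal V}+2a^{-2}Q+4a^{-2}Q^2\Lambda,\qquad a:=1+2\Theta/n'.$$

The eigenvalues of $\Lambda$ lie in $[0.9,1.1]$. We project the three terms onto $\mathcal M$.

- The matrix $I_{\mathcal V}$ is within $2h\delta$ of $\mathcal D_i$, so $\|\mathcal P_{\mathcal M}I_{\mathcal V}\|\le2h\delta$.
- Since $\mathcal M\perp Y$, we have $\|\mathcal P_{\mathcal M}Q\|\le\|Q-(N/n')Y\|\le n\sqrt{4h}\,\|Y\|_2\le40\lambda\sqrt h$.
- The last term has norm at most $176\lambda^2\sqrt n$.

Thus $\|\mathcal P_{\mathcal M}\Lambda\|\le\lambda\sqrt n/120$. By (F2), event (6) forces $\langle B,gg^T-\Lambda\rangle\ge\lambda\sqrt n/240$ for one of $5^{2h}$ unit matrices $B$. By (F3), $\exp(\frac15\langle B,gg^T-\Lambda\rangle)$ has weighted mean at most $2$. Also, $\mathcal T$ has weighted probability at least $\frac12$, by Chebyshev's inequality. Hence

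$$\mathbb E_g[\omega1_{(6)}]\le4\cdot5^{2h}e^{-\lambda\sqrt n/1200}\,\mathbb E_g[\omega1_{\mathcal T}].$$

Now $\omega=\exp(g^TQg-\Theta\tau^2/2)\exp(\Theta(\tau-1)^2/2)$. For $g$ in $\mathcal T$, inequality (5) with $B=(N/n')gg^T$ gives $\mathbb E_0\,\omega\le\exp(1+2\lambda^2n(\tau-1)^2)$. By (F3), $\mathbb E_0\mathbb E_g[\omega1_{\mathcal T}]=O(1)$.

Altogether, (4) is at most $n^{O(h)}e^{-\lambda\sqrt n/1200}$. For small $c_0$, this is at most $e^{-\lambda\sqrt n/2000}$. □

For a matrix $G$, define

$$\alpha_t(G):=\Big(\sum_{s\le t}\langle A_s,G\rangle^2\Big)^{1/2},\qquad\beta_t(G):=\Big(\sum_{s\le t}\langle B_s,G\rangle^2\Big)^{1/2}.$$

**Lemma 3.2** *For every product procedure, the following hold with high probability, for all $t$ and all $i>4t$.*

*(a) $\|\mathcal P_{\mathcal D_i+\mathcal K_t}\hat F_i\|\le2\theta$.*

*(b) $|\langle Z,G_i\rangle|\le3\theta\|Z\|$ for all $Z\in\mathcal K_t$.*

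**Proof.** By Lemma 2.3 (b), for every $j$, the numbers $\max_{i>j}\alpha_t(G_i)$ and $\max_{i>j}\alpha_t(\hat F_i)$ are within a factor $2$ of each other. The same is true for $\beta_t$. We prove by induction that

$$\alpha_t(\hat F_i)\le\theta\ \text{ and }\ \beta_t(\hat F_i)\le\theta\quad\text{for all }i>4t. \tag{7}$$

This gives (a), since $\sigma_{2t}\le2\theta^2$. It gives (b), since the coefficients of $Z$ in the basis $A_1,B_1,\dots$ have Euclidean norm $\|\mathcal P_{\mathcal D^\perp}Z\|$.

The case $t=0$ is trivial. Assume (7), and let $i>4t+2$. The observer of site $i$ knows $Z_{t+1}$ after $t$ products. So Lemma 3.1 applies to $\mathcal M=\operatorname{span}(\tilde A_1,\dots,\tilde A_{t+1})$, and gives $\|\mathcal P_{\mathcal M}\hat F_i\|\le\theta/20$. Then $\sigma_{2t+1}\le4\theta^2$, and (3) yields $\alpha_{t+1}(\hat F_i)\le\theta/12$. Hence $\alpha_{t+1}(G_l)\le\theta/6$ for all $l>4t+2$.

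For $i>4t+4$, the matrix $R(G_i)$ is a combination of four of these $G_l$, with coefficients $\pm\frac12$. By (2) and $|\rho_s|\le\frac12$,

$$\beta_{t+1}(G_i)\le\frac{2+1/2}{\sqrt{3/4}}\cdot\frac\theta6\le\frac\theta2 .$$

This proves (7) for $t+1$. We used Lemma 3.1 only $O(h^2)$ times. □

We next show that a product procedure can solve regular systems. Define

$$\mathcal J_t:=\mathcal K_t+\operatorname{span}(G_0,G_1,\dots,G_{4t},G^-_{2t+1}).$$

This space is invariant under $R$. When the procedure chooses $Z_{t+1}$, it knows $\mathcal J_t$ and the action of $R$ on it.

**Lemma 3.3** *Let $4\le\kappa\le\sqrt n$. Let $\mathcal Y$ be a subspace of dimension at most $(\frac12-\frac1\kappa)N$, determined by the seed, the first $t$ products and the sites $1,\dots,4t$. With high probability, every $Z\in\mathcal J_t^\perp$ with $R(Z)=\pm Z$ satisfies*

$$\|Z\|\le70\kappa\operatorname{dist}(Z,\mathcal Y+\mathcal J_t).$$

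**Proof.** We treat the remaining sites first. Let $\mathcal Y_1:=\mathcal Y+\mathcal K_t+\operatorname{span}(G_0,\dots,G_{4t})$, which has dimension at most $N/2$, and let $\Pi:=\mathcal P_{\mathcal Y_1}$. For $i>4t$, let $\mathcal M$ be spanned by the components orthogonal to $\mathcal D_i+\mathcal K_t$ of the matrices $\Pi\bar F_l$, $l\ne i$. The observer of site $i$ knows $\mathcal M$ and $\mathcal Y_1$. Lemmas 3.1 and 3.2 (a) give

$$\|\Pi\hat F_i\|\le\tfrac34,\qquad|\langle\Pi\bar F_l,\hat F_i\rangle|\le3\theta\quad(l\ne i).$$

By Lemma 2.3 (c), the matrix $(\langle G_l,\Pi G_i\rangle)_{l,i>4t}$ has diagonal entries at most $\frac9{16}+o(1)$, and off-diagonal entries at most $4\theta$ in absolute value. Since $h\theta=o(1)$, its eigenvalues are at most $0.64$. So $\operatorname{dist}(G,\mathcal Y_1)\ge0.6\|G\|$ for all $G\in\operatorname{span}(G_i:i>4t)$.

Let $\mathcal D'$ be the part of this span orthogonal to $G^-_{2t+1}$. Since $\mathcal Y+\mathcal J_t=\mathcal Y_1+\mathbb RG^-_{2t+1}$, we conclude that

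$$\operatorname{dist}(G,\mathcal Y+\mathcal J_t)\ge0.6\|G\|\quad\text{for }G\in\mathcal D'. \tag{8}$$

Next we treat $\mathcal O_t$, which has dimension $N-O(h)$. Given the sites, the seed and the past, either eigenspace of $R$ in $\mathcal O_t$ is distributed as the range of a standard Gaussian matrix with $d_2$ columns, where $d_2\le(N+1)/2$. The orthogonal complement of $\mathcal P_{\mathcal O_t}\mathcal Y$ in $\mathcal O_t$ has dimension $d_1\ge d_2+N/(2\kappa)$. Apply (F4) with $x=\sqrt N/(8\kappa)$. With high probability, the Gaussian matrix has norm at most $3\sqrt N$, and its $d_1\times d_2$ block has smallest singular value at least $\sqrt N/(8\kappa)$. Hence

$$\|Z'\|\le24\kappa\operatorname{dist}(Z',\mathcal P_{\mathcal O_t}\mathcal Y)\quad\text{for }Z'\in\mathcal O_t\text{ with }R(Z')=\pm Z'. \tag{9}$$

Let $Z$ be as in the statement, and let $d$ be its distance from $\mathcal Y+\mathcal J_t$. Write $Z=Z'+Z''$ with $Z':=\mathcal P_{\mathcal O_t}Z$. By (9), $\|Z'\|\le24\kappa d$. The matrix $Z''$ lies in $\mathcal J_t+\mathcal D'$ and is orthogonal to $\mathcal J_t$. So $Z''=\mathcal P_{\mathcal J_t^\perp}G$ for some $G\in\mathcal D'$. By (8), $0.6\|Z''\|\le0.6\|G\|\le d+\|Z'\|$. The claim follows. □

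The next proof uses the Douglas–Rachford iteration [10], with the known space $\mathcal J_t$ eliminated exactly.

**Lemma 3.4** *Let $4\le\kappa\le\sqrt n$. Let $(T,U)$ be a query with a $(\kappa,p)$-regular scaling, determined by the seed, the first $t$ products and the sites $1,\dots,4t$. With high probability, a product procedure can answer it with accuracy $n^{-p}$, using $O(p\kappa^3\ln n)$ further products.*

**Proof.** We may assume $\|U\|=1$, and $\sigma=1$ in Definition 2.2. The eigenvalues of $T$ then lie in $[n^{-2p},n^{2p}]$. Let $\mathcal Y_+$ and $\mathcal Y_-$ be spanned by the eigenvectors with eigenvalues above $\sqrt\kappa$ and below $1/\sqrt\kappa$ respectively. We assume the conclusion of Lemma 3.3 for both, and write $\mathcal J:=\mathcal J_t$.

Put $J:=(T^2-I)(T^2+I)^{-1}$ and $U_0:=(T+T^{-1})^{-1}U$. The operator norm of $J$ is at most $1-n^{-4p}$. For every $Z$, the pair $\bar d_x:=T^{-1}(Z+RZ)$, $\bar d_s:=T(Z-RZ)$ satisfies the inclusions in (1), and

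$$\bar d_x+\bar d_s-U=(T+T^{-1})(Z-JRZ-U_0). \tag{10}$$

For $H\in\mathcal J^\perp$, there is a unique $Z\in H+\mathcal J$ such that

$$\Phi(H):=Z-JRZ-U_0\in\mathcal J^\perp,$$

because $\mathcal P_{\mathcal J}JR$ is a strict contraction. The map $\Phi$ is affine, and $\|\Phi(0)\|\le n^{4p}$. The single product $R(H)$ yields $Z$, $RZ$ and $\Phi(H)$. Starting from $H=0$, we iterate

$$H\leftarrow H-\tfrac12\Phi(H).$$

Each iteration applies $I-\frac12\Psi$ to the residual $\Phi(H)$, where $\Psi$ is the linear part of $\Phi$.

To bound this operator, take any $H\in\mathcal J^\perp$, and write $\Delta:=\Psi H=Z-JRZ$ with $Z\in H+\mathcal J$. With $W:=(I+T^2)^{-1}RZ$, we have

$$\frac{Z+RZ}2=\frac\Delta2+T^2W,\qquad\frac{Z-RZ}2=\frac\Delta2-W. \tag{11}$$

These two matrices are orthogonal, and $\langle\Delta,Z\rangle=\langle\Delta,H\rangle$. It follows that $\|TW\|^2=\frac12\langle\Delta,H\rangle-\frac14\|\Delta\|^2$, and so

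$$\|H\|^2-\|H-\tfrac12\Delta\|^2=2\|TW\|^2+\tfrac14\|\Delta\|^2 .$$

The two matrices in (11) are within $\frac12\|\Delta\|+\sqrt\kappa\|TW\|$ of $\mathcal Y_+$ and $\mathcal Y_-$ respectively. Their projections onto $\mathcal J^\perp$ are $(H\pm RH)/2$. By Lemma 3.3,

$$\frac{\|H\|^2}{(70\kappa)^2}\le\left(\|\Delta\|+2\sqrt\kappa\|TW\|\right)^2\le4\kappa\left(2\|TW\|^2+\tfrac14\|\Delta\|^2\right).$$

So $I-\frac12\Psi$ has norm $1-\Omega(\kappa^{-3})$. After $O(p\kappa^3\ln n)$ iterations, $\|\Phi(H)\|\le n^{-3p}/4$.

To meet the density requirement, we ask for $R(H+\Xi)$ instead of $R(H)$, where $\Xi$ is uniform in a very small ball. We then replace $H$ by $H+\mathcal P_{\mathcal J^\perp}\Xi$, whose image under $R$ is now known. This changes the residual by $O(\|\Xi\|)$. For a small enough ball, the final residual is at most $n^{-3p}/2$, and (10) gives accuracy $n^{-p}$. □

**Theorem 3.1** *There is an absolute constant $c>0$ such that the following holds for all sufficiently large $n$, all $\kappa\ge4$ and all $p\ge1$. There is a solver of accuracy $n^{-p}$ for the random instance such that every randomized algorithm which makes at most*

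$$\frac{c\sqrt n}{p\,\kappa^3\ln^2n}$$

*queries, all with $(\kappa,p)$-regular scalings, outputs a feasible pair with $\langle X,S\rangle\le n/2$ with probability at most $e^{-c\sqrt n}$.*

**Proof.** If $\kappa>\sqrt n$, no query is allowed, so we may assume $\kappa\le\sqrt n$. The solver answers each query by Lemma 3.4. If that answer is not accurate enough, or if the algorithm exceeds the stated limits, it returns the exact solution instead.

Run the algorithm with the answers of Lemma 3.4, and let $(X,S)$ be its output. Finish with one more product, for the matrix $Z:=X+S+\Xi$, where $\Xi$ is uniform in the unit ball. This is a product procedure. For small $c$, its total number $t$ of products satisfies $2t<h$. With high probability all its answers are accurate, so it agrees with the run against the solver.

Since $Z\in\mathcal K_t$ and $2h-1>4t$, Lemma 3.2 (b) gives $|\langle Z,G_h^+\rangle|\le5\theta\|Z\|$ with high probability. Suppose that $(X,S)$ is feasible with gap at most $n/2$. Then $\|X+S\|\le\operatorname{tr}(X+S)\le3n/2$, and

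$$\langle X+S,G_h^+\rangle\le5\theta(3n/2+1)+1<\sqrt n/4 .$$

This contradicts Lemma 2.4. □

**Corollary 3.1** *Fix $\beta\in[\frac12,1)$ and $p\ge3$. Consider randomized algorithms that use arbitrary right-hand sides and standard scalings at pairs as in Lemma 2.1, and that must work with every solver of accuracy $n^{-p}$. The worst-case number of queries needed to halve the gap with probability $\frac12$ is $\Omega(\sqrt n/\ln^2n)$ and $O(\sqrt n)$.*

**Proof.** Combine Theorem 3.1 with Lemmas 2.1 and 2.2. □

**Remark 3.1** *The errors need not be chosen by an adversary. Suppose that each answer is the exact $\bar d_x$, plus independent Gaussian noise of standard deviation $n^{-p}\|U\|$ in each coordinate. Adding this noise to the answers of our solver of accuracy $n^{-p-2}$ reproduces each answer up to total variation distance $n^{-2}$. So the theorem holds for such answers too, with a smaller $c$ and success probability $O(1/n)$. It also holds for outputs that are only nearly feasible, in the sense of Lemma 2.4.*

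## 4 Concluding Remarks

We showed that, with regular scalings and polynomial accuracy, randomization and a free choice of right-hand sides can save at most a factor $O(\ln^2n)$ in the worst-case number of linear systems needed to halve the duality gap. We count each right-hand side separately. An algorithm with polylogarithmically many right-hand sides per iteration therefore needs $\sqrt n/\ln^{O(1)}n$ iterations, and this remains true for polylogarithmic $\kappa$ and $p$. The strictly monotone narrow-neighborhood algorithm of [8] meets the bound up to these logarithmic factors.

The theorem does not cover exact solution of the scaled systems, or scalings with a large jump at the median eigenvalue. Both restrictions enter only through Lemma 3.4. The median is special because $\mathcal L$ has half the dimension of $\Sigma^n$. We do not know whether either restriction is necessary. We also do not obtain the factor $\ln(1/\epsilon)$ for reducing the gap by a ratio $\epsilon$.

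Finally, the proof uses the semidefinite cone in an essential way. Each link of the chain is hidden in a continuum of extreme rays of dimension about $n$, whereas the nonnegative orthant has only $n$ extreme rays. Our argument does not decide whether randomization can beat the square-root bound for LP.
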